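# Embedding Hamiltonian Monte Carlo into a Smooth Deterministic Vector Field

Claude

*Autonomous unpublished manuscript*

## Abstract

This work shows that a sampler needs no injected noise to mix at the accelerated rate. We construct a smooth autonomous ODE in $8d+9$ variables that accesses a $d$-dimensional target $e^{-U}$ only through $\nabla U$. The same ODE is ergodic for every smooth target with bounded density. Under a Poincaré inequality and a Hessian bound, it converges exponentially in $\chi^2$ at the dimension-free rate known for randomized Hamiltonian Monte Carlo. For strongly log-concave targets, its autocorrelation time is at most of order the square root of the condition number, which is optimal. The proof writes a derandomized Markov chain as a hybrid system and removes all of its resets, including the coin tosses, by gluing and embedding.

## 1. Introduction

Bayesian inference and the training of energy-based models require samples from unnormalized densities. The standard gradient-based samplers, Langevin dynamics and Hamiltonian Monte Carlo (HMC), consume fresh randomness as they run, and their convergence proofs depend on it.

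A *deterministic* sampler instead follows one trajectory of a measure-preserving ODE. The idea goes back to Nosé (1984) and Hoover (1985). In machine learning it offers an invertible flow that needs no training (Ver Steeg & Galstyan, 2021). However, ergodicity of such samplers is usually assumed, and it can fail even for a Gaussian target (Legoll et al., 2007). Neklyudov et al. (2021) end their study of these methods with an open problem: “What can we prove about ergodicity and how do we design divergence free vector fields that mix fast?”

HMC is a hybrid system, since it alternates a smooth flow with momentum resets. Teng et al. (2026a) showed that deterministic resets can be absorbed into a continuous vector field by gluing the guard to its image and embedding the result in a larger space. This leads us to ask: ***“Can the random resets of HMC be absorbed into a smooth vector field without slowing it down?”***

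**Contribution:** The ***theoretical*** contribution is a positive answer. One ODE is ergodic for all smooth bounded densities, and its convergence exponent matches, up to an absolute constant, the bound of Lu & Wang (2022) for randomized HMC. To our knowledge, no dimension-free exponential rate was known for a smooth deterministic sampler with target-independent coefficients. The ***algorithmic*** contribution is a momentum refreshment that uses five coin tosses in any dimension. It allows a single three-dimensional flow of bounded speed to drive all $d$ coordinates.

## 2. Related Work

Nosé–Hoover dynamics is provably non-ergodic in basic examples (Legoll et al., 2007; 2009). The evidence for its refinements is numerical (Martyna et al., 1992; Hoover & Hoover, 2016). Ver Steeg & Galstyan (2021) assume ergodicity, and Robnik et al. (2023) add random bounces to obtain it. Neklyudov et al. (2021) study a Gibbs flow that needs conditional densities and has unbounded speed. They prove ergodicity in dimension two and treat factorized cases, without rates. Murray & Elliott (2012) and Neal (2012) rewrite MCMC updates as deterministic, generally discontinuous maps of an extended state. Fast chaotic forcing produces diffusions, but only in a limit of infinite speed (Melbourne & Stuart, 2011).

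For stochastic samplers, accelerated $L^2$ rates are due to Cao et al. (2023) for underdamped Langevin dynamics and to Lu & Wang (2022) for randomized HMC. Eberle & Lörler (2024) explain their optimality. Recent extensions cover relative entropy (Mitra et al., 2026) and Metropolis adjustment (Bou-Rabee, 2026). All of these methods keep drawing $d$-dimensional Gaussian noise.

We build on the glued state space of Simić et al. (2005) and its extrinsic representation by Teng et al. (2026a). Their theorem requires a diffeomorphic reset, which a coin toss is not, and their later treatment of stochastic systems uses a latent SDE (Teng et al., 2026b). Several other ingredients are borrowed:

- Splitting trajectories at a saddle is the mechanism of the geometric Lorenz flow (Guckenheimer & Williams, 1979).
- Toral shears as expanders come from Margulis (1973) and Gabber & Galil (1981).
- Replacing a full resampling by an expander step comes from Reingold et al. (2002) and Rozenman & Vadhan (2005).
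- Controlling correlations through the two-point motion follows Dolgopyat et al. (2004).

## 3. Preliminary

Throughout, smooth means $C^\infty$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 3.1 Target Distributions

Let $\mu_U\propto e^{-U(x)}dx$ on $\mathbb R^d$. Let $\mathcal N$ be the standard Gaussian on $\mathbb R$, with distribution function $\Phi$.

**Assumption 1.** $U$ is smooth and bounded below, and $e^{-U}$ is integrable.

**Assumption 2.** For some $m\in(0,1]$ and $\beta\in[0,1]$, we have $-\beta I\preceq\nabla^2U\preceq I$ and $m\operatorname{Var}_{\mu_U}f\le\int|\nabla f|^2d\mu_U$ for all $f\in H^1(\mu_U)$.

Assumption 2 is needed only for rates. Any bounded Hessian can be normalized in this way by rescaling $x$.

Under Assumption 1, the Hamiltonian flow $H_t$ of $\dot x=p$, $\dot p=-\nabla U(x)$ is complete and preserves $\mu_U\otimes\mathcal N^d$. We use the following standard facts (Bakry et al., 2014). The operator $\mathcal L=-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty$, so $\mathcal LC_c^\infty$ is dense in the mean-zero subspace $L^2_0(\mu_U)$. For $\varphi\in C_c^\infty$,

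$$\|\mathcal L\varphi\|^2=\int\big(|\nabla^2\varphi|_{\rm HS}^2+\nabla\varphi^\top\nabla^2U\,\nabla\varphi\big)\,d\mu_U.\tag{Bochner}$$

The Poincaré inequality passes to $\mu_U\otimes\mu_U$ with the same $m$. Also, every log-concave law on $\mathbb R$ satisfies a Poincaré inequality (Bobkov, 1999).

### 3.2 Gluing and Embedding

Suppose trajectories leave one manifold through a boundary component and are reset to a boundary component of another. Suppose both have collar coordinates in which the reset is the identity, the vector field is $\partial_s$, and the invariant densities equal the same constant. Joining the collars then gives a smooth manifold with a smooth measure-preserving vector field. This is the value and velocity matching of Teng et al. (2026a), imposed to all orders.

**Theorem 1** (Whitney; see Hirsch, 1976). *A compact smooth $n$-manifold embeds smoothly in $\mathbb R^{2n+1}$.*

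### 3.3 Random Compositions

For a measure-preserving bijection $R$, write $K_Rf=f\circ R$ and $L_R=(I+K_R)/2$. Thus $L_R$ describes applying $R$ when a fair coin shows heads.

**Theorem 2** (Kakutani, 1951). *Let $(R_\sigma)$ be finitely many measure-preserving bijections of a standard probability space $(Y,\mu)$. Let $(\sigma_n)_{n\in\mathbb Z}$ be i.i.d. uniform indices. The map $((\sigma_n),y)\mapsto((\sigma_{n+1}),R_{\sigma_0}y)$ is ergodic if and only if every $f\in L^2(\mu)$ invariant under all $R_\sigma$ is constant.*

## 4. Problem Formulation

By a *deterministic sampler* we mean an ODE

$$\dot x=V_0(y),\qquad \dot y=V_1(y)\nabla U(x)+V_2(y)$$

with smooth coefficients that do not depend on $U$. It must preserve the product of $\mu_U$ with a fixed smooth positive probability measure on a manifold of auxiliary states $y$. Nosé–Hoover dynamics, its chains, and isokinetic dynamics have this form.

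**Problem 1.** Is there a deterministic sampler that is ergodic for every $U$ satisfying Assumption 1?

Multiplying a vector field by a large constant multiplies its rate, so a question about speed must bound the coefficients.

**Problem 2.** Can such a sampler converge as fast as randomized HMC, with coordinatewise coefficients bounded independently of the dimension and the target?

## 5. Main Result

Consider variables $x_i,p_i\in\mathbb R$ and $w_i\in\mathbb R^6$ for $1\le i\le d$, and one shared variable $z\in\mathbb R^9$:

$$
\begin{aligned}
\dot x_i&=a(z)\,p_i, & \dot p_i&=-a(z)\,\partial_iU(x)+F(z,p_i,w_i),\\
\dot w_i&=G(z,p_i,w_i), & \dot z&=W(z).
\end{aligned}\tag{Sampler}
$$

A parameter $\gamma$ plays the role of the refreshment rate.

**Theorem 3 (Accelerated Sampling without Noise).** *For each $\gamma\in\{1,\frac12,\frac14,\dots\}$ there are smooth maps $a,F,G,W$, independent of $d$ and $U$, with $0\le a\le1$ and with all values and first derivatives bounded by an absolute constant. For each $d$ there are a compact $(2d+3)$-dimensional submanifold $N\subset\mathbb R^{6d+9}$, a smooth positive probability measure $\nu$ on $N$, and a probability measure $\nu_0\ll\nu$, all independent of $U$, such that the following hold.*

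*Under Assumption 1, (Sampler) defines a complete flow on $\mathbb R^{2d}\times N$, and*

$$\mu_U\otimes\mathcal N^d\otimes\nu\ \text{ is invariant and ergodic.}\tag{C-1}$$

*Suppose Assumption 2 also holds, and set*

$$\rho=\frac{m\gamma}{m+\beta+\gamma^2}.$$

*If $(p,w,z)$ starts from $\mathcal N^d\otimes\nu_0$ independently of $x(0)$, then for all $t\ge0$,*

$$\chi^2\big(\operatorname{Law}x(t)\,\|\,\mu_U\big)\le\frac C\rho\,e^{-c\rho t}\,\chi^2\big(\operatorname{Law}x(0)\,\|\,\mu_U\big).\tag{C-2}$$

*If the system starts from its invariant measure, then for all $f\in L^2(\mu_U)$ and $t>0$,*

$$\mathbb E\Big(\frac1t\int_0^tf(x(t'))\,dt'-\int f\,d\mu_U\Big)^2\le\frac{C\operatorname{Var}_{\mu_U}f}{\rho\,t}.\tag{C-3}$$

*Proof.* Appendix A contains the complete argument, which has four steps. We first glue a closed three-manifold whose flow chooses repeatedly between two tubes, with independent fair choices. We then attach a move of Section 6 to one tube of each pair and embed the system in Euclidean space. Next, we show that one cycle of moves has spectral gap at least $c\rho/\gamma$ in every dimension. Finally, we apply this bound in dimension $2d$ to control the dependence between the choices and the elapsed time. ∎

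Theorem 3 answers Problems 1 and 2.

**Corollary 1 (Strongly log-concave targets).** *Let $U$ be smooth with $mI\preceq\nabla^2U\preceq I$, and choose $\sqrt m/2<\gamma\le\sqrt m$. Then the $\chi^2$ divergence in (C-2) falls by a factor $\delta\le1/2$ within time $Cm^{-1/2}\log(1/(m\delta))$. The error in (C-3) is at most $C\operatorname{Var}_{\mu_U}f/(\sqrt m\,t)$.*

*Proof.* By the Bakry–Émery criterion, Assumption 2 holds with $\beta=0$. Hence $\rho\ge\sqrt m/4$. ∎

**Remark 1 (Comparison with randomized HMC).** Lu & Wang (2022, Theorem 1) obtain the exponent $c\,m\gamma/(\sqrt m+\sqrt\beta+\gamma)^2$ with full Gaussian refreshment at Poisson rate $\gamma$. This has the same order as $\rho$.

**Remark 2 (Optimality).** Take $U=m|x|^2/2$ and any stationary sampler with $\mathbb E\dot x_1^2\le1$. The average of $x_1$ over $[0,t]$ is within $t/2$ of $x_1(0)$ in $L^2$. At $t=m^{-1/2}$ its variance is therefore at least $\frac14\operatorname{Var}x_1$. So (C-3) cannot hold with a rate of larger order than $\sqrt m$; compare Eberle & Lörler (2024).

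## 6. Derandomizing HMC as a Hybrid System

We now describe the hybrid system that (Sampler) represents. Give each coordinate two angles $(\theta_i,\phi_i)\in\mathbb B:=(\mathbb R/2\pi\mathbb Z)^2$, which serve as a heat bath. Set

$$Y=\mathbb R^{2d}\times\mathbb B^d,\qquad\mu=\mu_U\otimes\mathcal N^d\otimes\mathrm{Haar}.$$

Besides $H_t$, we use three moves. Each acts in the same way on every coordinate. The first two stir the bath:

$$S_1(\theta,\phi)=(\theta+3\phi,\phi),\qquad S_2(\theta,\phi)=(\theta,\phi+3\theta).\tag{Shears}$$

The third move, $A$, is the time-one map of

$$\dot p=\Upsilon(p)\cos\theta,\qquad\dot\theta=(2\Phi(p)-1)\sin\theta,\qquad\Upsilon=\frac{\Phi(1-\Phi)}{\Phi'}.\tag{Exchange}$$

This flow preserves $\Phi'(p)\,dp\,d\theta$, because $(\Upsilon\Phi')'=(1-2\Phi)\Phi'$. Mills' inequality gives $|p|\Upsilon\le1$, and $\Upsilon'=1-2\Phi+p\Upsilon$. Hence the vector field and its first derivatives are bounded.

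Let $h=1/2$, $2^J=4/\gamma$ and $\ell=J+11$. The schedule $R_0,\dots,R_{\ell-1}$ is

$$\underbrace{S_1,S_2,A,S_1,S_2}_{\text{refresh}},\ \underbrace{H_h,H_{2h},\dots,H_{2^{J-1}h}}_{\text{travel}},\ \underbrace{S_1,S_2,A,S_1,S_2}_{\text{refresh}},\ H_{\sqrt2h}.$$

**Algorithm 1 (One cycle of the hybrid sampler).** For $j=0,\dots,\ell-1$, toss a fair coin and apply $R_j$ if it shows heads.

Every move preserves $\mu$. The last move excludes periodicity when the Hessian is not bounded. One cycle has transition operator $Q=L_{R_0}\cdots L_{R_{\ell-1}}$.

## 7. Discussions and Limitations

**Initial randomness:** The initial state is random, as it must be for the law of an ODE solution to have a density. Afterwards the flow reads its coin tosses from two real coordinates of that state.

**Discretization:** The results concern the exact flow. We prove no gradient complexity bound for a numerical integrator and report no experiments. The constants are not optimized.

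**Pauses:** The coefficient $a(z)$ vanishes while a coin is tossed or the momentum is refreshed. We do not treat samplers constrained to $\dot x=p$, and we make no claim about Nosé–Hoover chains.

**The embedded image:** The auxiliary variables must start on $N$. We do not claim that $N$ attracts nearby states, or that ergodicity survives perturbation of the coefficients.

**Prefactor:** The factor $1/\rho$ in (C-2) is absent for randomized HMC. It adds $O(\rho^{-1}\log(1/\rho))$ to the mixing time. There is no such loss in (C-3).

## 8. Conclusions

We constructed a smooth deterministic sampler that is ergodic for every smooth bounded density and attains the accelerated dimension-free exponent of randomized HMC. Expanders reduce each refreshment to a few coin tosses. Gluing and embedding then turn both the tosses and the resets into smooth motion.

## Appendix A. Proof of Theorem 3

### A.1 Gluing the Coin Tosses

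On $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$, define

$$D(u)=2u+\tfrac1{12},\qquad\tau(u)=\log_2\frac1{\operatorname{dist}(u,\{0,\frac12\})}\ge2.$$

For uniform $u$ we have $\mathbb P(\tau(u)>r)\le4\cdot2^{-r}$. The offset $1/12$ will keep slow passages from occurring in long runs.

**Lemma 1 (Splitter).** *There is a compact surface $\Sigma$ with one entrance circle and two exit circles, a smooth positive measure, and a smooth divergence-free field $X$, with these properties.*

1. *Each boundary circle has collar coordinates $(u,s)$, with $u\in\mathbb T$, in which $X=\partial_s$. The measure is $du\,ds$ at the entrance and $\frac12du\,ds$ at the exits.*
2. *The orbit entering at $u\notin\{0,\frac12\}$ leaves through exit $\lfloor2u\rfloor$ at the point $D(u)$, after time at most $C\tau(u)$. These orbits cover $\Sigma$ up to a null set.*

*Proof.* For $\zeta\in\mathbb C$ write $q=1-\zeta^2=e^{-s+\mathrm i\vartheta}$, and let $\Sigma=\{|s|\le2\}$. The function $s$ is harmonic, and its only critical point is $\zeta=0$. The entrance $\{s=-2\}$ is one circle, on which $q$ winds twice. The exit $\{s=2\}$ consists of two circles, on each of which $q$ winds once.

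Choose a smooth $\chi\ge0$ supported in $\{|s|<1\}$ and positive at $\zeta=0$. Set

$$X=\frac{\nabla s}{|\nabla s|^2+\chi},$$

and use the measure with density $(|\nabla s|^2+\chi)/4\pi$. Since $\Delta s=0$, the field is divergence-free. It conserves $\vartheta$. Where $\chi=0$, we have $X=\partial_s$ and the measure is $ds\,d\vartheta/4\pi$.

At the entrance take $u=\vartheta/4\pi$, with $u=0$ on the imaginary axis. At the exits take $u=\vartheta/2\pi+1/12$. This gives property 1.

The map $q$ sends each of the half-planes $\pm\operatorname{Re}\zeta>0$ bijectively onto $\mathbb C\setminus[1,\infty)$. An orbit with $\vartheta\notin2\pi\mathbb Z$ therefore stays in its half-plane and reaches the exit there. The remaining points lie on the two axes. Labeling the exits accordingly gives the stated exit map. Finally,

$$|\nabla s|^2=\frac{4|1-q|}{|q|^2}\ge c\big(|s|+\operatorname{dist}(\vartheta,2\pi\mathbb Z)\big).$$

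So the transit time $\int_{-2}^2(1+\chi/|\nabla s|^2)\,ds$ is at most $C\tau(u)$. ∎

A *block* consists of the following pieces, in order.

1. A *waiting tube* $\mathbb T^2\times[0,1]$, with coordinates $(u,v,s)$, field $\partial_s$ and measure $du\,dv\,ds$.
2. A *splitter* $\Sigma\times\mathbb T$, with field $(X,0)$ and the product measure. The circle coordinate is $v$.
3. Two *branch tubes* $\mathbb T^2\times[0,1]$, labeled $0$ and $1$, with field $\partial_s$ and measure $\frac12du\,dv\,ds$.
4. A *merger* $\mathbb T\times\Sigma$, with field $(0,-X)$ and the product measure. Here the circle coordinate is $u$, and the boundary coordinate of $\Sigma$ is called $v$.

Glue consecutive pieces by matching labels and $(u,v)$, and join $\ell$ blocks in a cycle. The collar fields and densities agree. By Section 3.2, we obtain a closed three-manifold $Z_\ell$ with a smooth field $W_0$ preserving a smooth positive measure $\mathrm{vol}$.

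Let $(u_k,v_k)$ be the point at which an orbit enters its $k$-th block, and let $b_k$ be the branch it takes there. Then

$$b_k=\lfloor2u_k\rfloor=\lfloor2v_{k+1}\rfloor,\qquad u_{k+1}=D(u_k),\qquad v_k=D(v_{k+1}).\tag{1}$$

Up to null sets, this defines a Lebesgue-preserving bijection of $\mathbb T^2$. We call the entry point $(u_0,v_0)$ of block $0$ the *seed*, and take it uniform.

**Lemma 2 (Fair coins).** *The bits $(b_k)_{k\in\mathbb Z}$ are independent and fair, and they determine the seed almost surely. Moreover, for every $u$ and $n\ge1$,*

$$\sum_{k<n}\tau(D^ku)\le6n+\max_{k<n}\tau(D^ku).\tag{2}$$

*Proof.* If $u$ is uniform, then $\lfloor2u\rfloor$ is fair and $D(u)$ is uniform and independent of it. By (1), $b_k=\lfloor2D^ku_0\rfloor$ and $b_{-k-1}=\lfloor2D^kv_0\rfloor$ for $k\ge0$. This proves independence.

The set $O=\{\frac1{12},\frac14,\frac7{12}\}$ satisfies $D(O)\subset O$ and contains $D(0)=D(\frac12)$. Hence each inverse branch of $D$ maps an open arc avoiding $O$ to an open arc of half the length avoiding $O$. Up to endpoints, $\{b_0=b_1=1\}$ is the arc $(\frac{17}{24},\frac{23}{24})$, which avoids $O$. Thus, when $b_n=b_{n+1}=1$, the bits $b_0,\dots,b_{n+1}$ confine $u_0$ to an arc of length $2^{-n-2}$. This happens infinitely often almost surely. The same argument determines $v_0$.

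For (2), put $\delta_k=\operatorname{dist}(D^ku,\{0,\frac12\})$ and call $k$ *close* if $\delta_k<1/24$. Let $k<k'$ be consecutive close indices. The point $D^{k'}u$ is within $2^{k'-k}\delta_k$ of $O$, and $O$ has distance $1/12$ from $\{0,\frac12\}$. Hence $2^{k'-k}\delta_k>1/24$, so $\tau(D^ku)\le k'-k+5$. An index that is not close contributes at most $5$. Bound the last close index by the maximum and sum. ∎

### A.2 Embedding the Resets

Identify $\mathbb B$ with $\{(e^{\mathrm i\theta},e^{\mathrm i\phi},0)\}\subset\mathbb C^3=\mathbb R^6$, and write $w=(\xi,\eta,\xi')$.

A shear is not homotopic to the identity of $\mathbb B$, so no flow on $\mathbb B$ performs it. The extra coordinate $\xi'$ removes this obstruction. Consider the fields

$$X':\ \dot\xi=-\tfrac\pi2\bar\eta^3\xi',\ \ \dot\xi'=\tfrac\pi2\eta^3\xi;\qquad\quad X'':\ \dot\xi=\tfrac\pi2\xi',\ \ \dot\xi'=-\tfrac\pi2\xi,$$

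both with $\dot\eta=0$. On $\mathbb B$, running each for unit time gives

$$(\xi,\eta,0)\mapsto(0,\eta,\eta^3\xi)\mapsto(\eta^3\xi,\eta,0),$$

which is $S_1$. Exchanging $\xi$ and $\eta$ gives $S_2$. Extend (Exchange) to the field

$$X_A:\ \dot p=\Upsilon(p)\operatorname{Re}\xi,\qquad\dot\xi=\mathrm i\,(2\Phi(p)-1)(\operatorname{Im}\xi)\,\xi.$$

All these motions keep $|w|=\sqrt2$. We multiply the fields by a compactly supported cutoff in $w$ equal to $1$ on $|w|\le2$. They are then bounded with bounded first derivatives.

Fix smooth $\omega,\tilde\omega:\mathbb R\to[0,1]$. Let $\omega$ be supported in $(\frac13,\frac23)$, with integral $\bar\omega>0$. Let $\tilde\omega$ be supported in $(0,1)$ and equal to $1$ on the support of $\omega$.

Define a speed $\sigma>0$ on $Z_\ell$. If $R_j=H_{t_j}$, set

$$\sigma=1-(1-\bar\omega/t_j)\,\tilde\omega(s)$$

on both branch tubes of block $j$. Elsewhere set $\sigma=1$. Let $\dot z=\sigma W_0$. This flow preserves $\sigma^{-1}\mathrm{vol}$ and crosses a slowed tube in a time between $t_j$ and $t_j/\bar\omega$.

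The variables $(x,p,w)$ are at rest unless $z$ is in a branch tube labeled $1$. At height $s$ in that tube of block $j$, their velocity is:

| $R_j$ | Velocity |
|---|---|
| $H_{t_j}$ | $\omega(s)\,(p,-\nabla U)$ on $(x,p)$ |
| $A$ | $\bar\omega^{-1}\omega(s)X_A$ on each $(p_i,w_i)$ |
| $S_1$ | $2\bar\omega^{-1}\big(\omega(2s)X'+\omega(2s-1)X''\big)$ on each $w_i$ |
| $S_2$ | the same with $\xi$ and $\eta$ exchanged |

In each case, crossing the tube applies exactly $R_j$. For the first row this follows from $\int\omega/\sigma\,ds=t_j$.

Let $\iota_z:\mathbb B\to\mathbb R^6$ be the inclusion, except in the tubes that perform a shear. There, let it be the flow map from the tube entrance to $z$. Define

$$N=\{(w,z):z\in Z_\ell,\ w_i\in\iota_z(\mathbb B)\text{ for all }i\}.$$

Under $\nu$, let $z$ have law proportional to $\sigma^{-1}\mathrm{vol}$, and let the $w_i$ be conditionally independent with law $(\iota_z)_*\mathrm{Haar}$. Let $\nu_0$ be $\nu$ conditioned on the waiting tube of block $0$. Sampling $\nu_0$ takes $2d+3$ independent uniform variables.

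**Lemma 3 (Extrinsic representation).** *The set $N$ is a compact smooth manifold, $\nu$ is smooth and positive, and the dynamics is a complete flow on $\mathbb R^{2d}\times N$ preserving $\mu_U\otimes\mathcal N^d\otimes\nu$. It is the restriction of a system (Sampler) with the bounds of Theorem 3.*

*Proof.* Over a tube labeled $1$, parametrize the states by $(y,z)$, where $y\in Y$ is the value of $(x,p,w)$ at the tube entrance. Elsewhere take $y=(x,p,w)$. The velocities in the table vanish near the tube ends, so these charts extend slightly past the ends. Their transition maps act on $y$ by the identity or by $R_j$, and hence are smooth and preserve $\mu$.

The partial Hamiltonian and exchange flows also preserve $\mu$. So in every chart the stated measure is proportional to $\mu\otimes\sigma^{-1}\mathrm{vol}$, and the field is $(0,\sigma W_0)$. This proves smoothness and invariance. Every block takes at least unit time and each move is a complete flow, so the flow is complete.

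It remains to place $Z_\ell$ in $\mathbb R^9$ with uniform bounds. Let $Z_1$ be one block glued to itself, and fix an embedding $Z_1\subset\mathbb R^7$ by Theorem 1. Fix a smooth function $k_0$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Define a counter $\kappa:Z_\ell\to\mathbb R/\ell\mathbb Z$ by $\kappa=j-1+k_0(s)$ on the waiting tube of block $j$, and $\kappa=j$ on the rest of that block.

Realize $\mathbb R/\ell\mathbb Z$ as a round circle of length $\ell\ge13$ in $\mathbb R^2$. Together, the covering map $Z_\ell\to Z_1$ and $\kappa$ form an injective immersion, and hence an embedding in $\mathbb R^9$.

The velocity of the counter is a fixed smooth function on $Z_1$ times the unit tangent of the circle. Every other coefficient is a sum of boundedly many products of three factors:

- a fixed smooth function on $Z_1$;
- either $1$ or $\sum_jc_j\chi_0(\kappa-j)$, where $c_j\in[0,1]$ and $\chi_0$ is a fixed $[0,1]$-valued bump supported in $(-\frac12,\frac12)$ with $\chi_0(0)=1$;
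- a fixed function of $(p_i,w_i)$ that is bounded with bounded first derivatives.

Extend the functions on $Z_1$ using a tubular neighborhood and a cutoff. Extend those on the circle radially, with a cutoff at distance $1$. The radius exceeds $2$, so all bounds are independent of $\ell$. These extensions keep $0\le a\le1$. ∎

### A.3 Spectral Gap of One Cycle

On $L^2(\mu)$, let $\Pi_w$ average over the bath, and let $\Pi$ average over both the bath and the momentum. Put

$$\mathsf S=L_{S_1}L_{S_2},\qquad\mathsf R=\mathsf SL_A\mathsf S,\qquad\mathsf M=\prod_{j<J}L_{H_{2^jh}}.$$

Then $Q=\mathsf R\,\mathsf M\,\mathsf R\,L_{H_{\sqrt2h}}$.

#### A.3.1 Refreshment with five coins

The first lemma is the decomposition of Rozenman & Vadhan (2005).

**Lemma 4.** *Let $E$ be an orthogonal projection on a Hilbert space. Suppose $TE=ET=E$ and $\|T-E\|\le\lambda$, with $0<\lambda<1$. Then every contraction $M$ satisfies*

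$$\|TMT\|\le1-(1-\lambda)^2(1-\|EME\|).$$

*Proof.* Write $T=(1-\lambda)E+\lambda T'$, where $T'=E+(T-E)/\lambda$ is a contraction. Expanding $TMT$ gives a convex combination of contractions, in which $EME$ has weight $(1-\lambda)^2$. ∎

**Lemma 5 (Stirring).** *In every dimension, $\|\mathsf S-\Pi_w\|^2\le1-1/400$.*

*Proof.* The shears fix the range of $\Pi_w$ pointwise and preserve its kernel. Let $\Pi_wf=0$ and $\|f\|=1$. Expand $f$ in the characters of $\mathbb B^d$, with coefficients that are functions of $(x,p)$.

For a nonzero frequency in $(\mathbb Z^2)^d$, let $(k,l)$ be its first nonzero pair. The two shears keep the position of this pair and map it to $(k,l+3k)$ and $(k+3l,l)$ respectively.

One of the sets $\{|l|\le|k|\}$ and $\{|k|\le|l|\}$ carries at least half of $\|f\|^2$. By symmetry, suppose it is the first. Its images under $S_1^{\pm1}$ are $\{l/k\in[2,4]\}$ and $\{l/k\in[-4,-2]\}$. The three sets are disjoint, so the part of $f$ on one of the images has norm at most $1/2$. Thus

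$$\max_{j=1,2}\|K_{S_j}f-f\|\ge2^{-1/2}-\tfrac12>\tfrac15.$$

The parallelogram law gives $\|g\|^2-\|L_Rg\|^2=\|g-L_Rg\|^2$. With $f'=L_{S_2}f$, it follows that

$$\delta^2:=1-\|\mathsf Sf\|^2=\|f-f'\|^2+\|f'-L_{S_1}f'\|^2.$$

Hence $\|K_{S_2}f-f\|\le2\delta$ and $\|K_{S_1}f-f\|\le4\delta$. Therefore $\delta\ge1/20$. ∎

**Lemma 6 (Refreshment).** *We have $\mathsf R\Pi=\Pi\mathsf R=\Pi$ and $\|\mathsf R-\Pi\|\le1-c$.*

*Proof.* First consider one coordinate. The variable $r=\log\big(\Phi(p)/(1-\Phi(p))\big)$ has the logistic density $\varpi$. This density is log-concave and satisfies $|(\log\varpi)'|\le1$. In this variable, (Exchange) reads

$$\dot r=\cos\theta,\qquad\dot\theta=\tanh(r/2)\sin\theta.$$

Let $r_1(r,\theta)$ be the value of $r$ at time one, and set $P_Af(r)=\mathbb E_\theta f(r_1(r,\theta))$.

The field is globally Lipschitz, so $|\partial_\theta r_1|\le C$. Also $r_1(r,0)=r+1$ and $r_1(r,\pi)=r-1$. By the change of variables formula, the law of $r_1$ given $r$ dominates $c$ times Lebesgue measure on $[r-1,r+1]$. Therefore, for $f\in L^2(\varpi)$,

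$$V(r):=\inf_{k\in\mathbb R}\int_{r-1}^{r+1}|f-k|^2\le C\operatorname{Var}_\theta f(r_1(r,\theta)).$$

Let $\tilde f$ be the convolution of $f$ with a fixed smooth probability density supported in $[-\frac12,\frac12]$. Subtracting the optimal constant gives

$$|\tilde f'(r)|^2\le CV(r),\qquad\int_{r-1/2}^{r+1/2}|f-\tilde f|^2\le4V(r).$$

Integrate both bounds against $\varpi$, which varies by a bounded factor on unit intervals. The Poincaré inequality for $\varpi$, applied to $\tilde f$, yields

$$\operatorname{Var}_\varpi f\le C\int V\varpi\le C\big(\|f\|^2-\|P_Af\|^2\big).$$

Thus $P_A$ fixes constants, preserves mean-zero functions, and has norm at most $1-c$ on them.

The same bound holds for $P_A^{\otimes d}$ on mean-zero functions. Indeed, that space is an orthogonal sum of invariant tensor products, each with at least one mean-zero factor. On functions of $(x,p)$ we have $\Pi_wK_A\Pi_w=I\otimes P_A^{\otimes d}$. Hence $\|\Pi_wL_A\Pi_w\|\le1-c$ on $\ker\Pi$.

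The operators $K_A$, $K_{S_j}$ and $\Pi_w$ fix the range of $\Pi$ pointwise and preserve $\ker\Pi$. Apply Lemma 4 on $\ker\Pi$ with $E=\Pi_w$ and $T=\mathsf S$, using Lemma 5. ∎

#### A.3.2 Travel with finitely many durations

In this subsection Assumption 2 holds, and we write $K_t=K_{H_t}$. The travel times are multiples of $h$, so we must exclude functions that oscillate with period close to $h$. We use an inequality of the type introduced by Lasota & Yorke (1973).

**Lemma 7 (No resonance).** *For $g\in L^2(\mu_U)$ and $|t|\le h$, we have $\|K_tg-g\|\le7\|K_hg-g\|$.*

*Proof.* Let $P=\Pi K_h$, acting on $L^2(\mu_U)$. Reversing the momentum shows that $P$ is a self-adjoint contraction. Set

$$\mathcal E(g)=\|(I-P^2)^{1/2}g\|=\|(I-\Pi)K_hg\|\le\|K_hg-g\|.$$

Let $x_h(x,p)$ be the position at time $h$. Its Jacobians solve $\ddot B=-\nabla^2U\,B$. Since $\|\nabla^2U\|\le1$,

$$\|\partial_xx_h-I\|\le\cosh h-1,\qquad\|h^{-1}\partial_px_h-I\|\le h^{-1}\sinh h-1.$$

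At $h=1/2$ the sum of these bounds is less than $1/4$. For $g\in C_c^\infty$, Gaussian integration by parts gives

$$\nabla Pg=h^{-1}\mathbb E_p[p\,g(x_h)]+\mathbb E_p\big[(\partial_xx_h-h^{-1}\partial_px_h)^\top\nabla g(x_h)\big].$$

By Bessel's inequality, $|\mathbb E_p[p\,g(x_h)]|^2\le\operatorname{Var}_p\,g(x_h)$. Using invariance of $\mu$, and then density, we obtain

$$h\|\nabla Pg\|\le\mathcal E(g)+\tfrac h4\|\nabla g\|\qquad\text{for all }g\in H^1(\mu_U).\tag{3}$$

In particular, $h\|\nabla P^jg\|\le2\|g\|+h\|\nabla g\|$ for every $j$.

Fix $g\in H^1(\mu_U)$ and consider the binomial tail

$$B_n(\lambda)=\sum_{k=n}^{2n}\binom{2n}k\lambda^{2k}(1-\lambda^2)^{2n-k}.$$

On $[-1,1]$ we have $0\le B_n\le\min\{1,(2|\lambda|)^{2n}\}$. So for $0\le k\le2n$, the polynomial $B_n(\lambda)/\lambda^k$ is bounded by $2^k$ there. Let $g_k$ be this polynomial in $P$ applied to $g$. Then $g_{k-1}=Pg_k$ and $\mathcal E(g_k)\le2^k\mathcal E(g)$. Iterating (3) gives

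$$h\|\nabla g_0\|\le\sum_{k=1}^{2n}4^{1-k}2^k\mathcal E(g)+16^{-n}h\|\nabla g_{2n}\|.$$

The absolute values of the coefficients of $B_n(\lambda)/\lambda^{2n}$ sum to at most $8^n$. Hence the last term tends to zero, and

$$\limsup_{n\to\infty}h\|\nabla g_0\|\le4\mathcal E(g).$$

By the law of large numbers, $B_n(\lambda)\to1$ when $\lambda^2>1/2$. The spectral theorem therefore gives

$$\limsup_{n\to\infty}\|g-g_0\|^2\le\|\mathbf 1_{\{\lambda^2\le1/2\}}(P)g\|^2\le2\mathcal E(g)^2.$$

Finally, $\|K_tg_0-g_0\|\le|t|\,\|p\cdot\nabla g_0\|=|t|\,\|\nabla g_0\|$. Combining these bounds yields $\|K_tg-g\|\le(2\sqrt2+4)\mathcal E(g)$. Density extends this to $L^2(\mu_U)$. ∎

The next proof uses the standard test function of $L^2$ hypocoercivity (Dolbeault et al., 2015; Cao et al., 2023).

**Lemma 8 (Travel).** *For $g\in L_0^2(\mu_U)$, we have $\|\mathsf Mg\|^2\le(1-c\rho/\gamma)\|g\|^2$.*

*Proof.* With $n=2^J=4/\gamma$, binary expansion gives $\mathsf M=\frac1n\sum_{i<n}K_{ih}$. Thus

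$$\mathcal D:=\|g\|^2-\|\mathsf Mg\|^2=\frac1n\sum_{i<n}\|K_{ih}g-\mathsf Mg\|^2.$$

For $0\le k\le n/2$ and $0\le i<n/2$,

$$\|K_{kh}g-g\|^2\le2\|K_{(i+k)h}g-\mathsf Mg\|^2+2\|K_{ih}g-\mathsf Mg\|^2.$$

Averaging over $i$ gives $\|K_{kh}g-g\|^2\le8\mathcal D$. Since $nh/2=1/\gamma$, Lemma 7 implies

$$\delta:=\sup_{|t|\le1/\gamma}\|K_tg-g\|\le8\sqrt{8\mathcal D}.\tag{4}$$

By density we may take $g=\mathcal L\varphi$ with $\varphi\in C_c^\infty$. Let $\psi=p\cdot\nabla\varphi$. Its derivative along the Hamiltonian flow is

$$\dot\psi=-g+\big(p^\top\nabla^2\varphi\,p-\Delta\varphi\big).$$

Given $x$, the bracket has mean zero and variance $2|\nabla^2\varphi|^2_{\rm HS}$. The Poincaré inequality gives $\|\nabla\varphi\|^2=\langle g,\varphi\rangle\le m^{-1/2}\|g\|\|\nabla\varphi\|$. Together with (Bochner), this shows

$$\langle g,\dot\psi\rangle=-\|g\|^2,\qquad\|\psi\|^2\le\frac{\|g\|^2}m,\qquad\|\dot\psi\|^2\le\Big(3+\frac{2\beta}m\Big)\|g\|^2.$$

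Pair the identity $K_{1/\gamma}\psi-\psi=\int_0^{1/\gamma}K_t\dot\psi\,dt$ with $g$. We get

$$\|g\|^2=\gamma\int_0^{1/\gamma}\langle K_{-t}g-g,\dot\psi\rangle\,dt-\gamma\langle K_{-1/\gamma}g-g,\psi\rangle\le\delta\big(\|\dot\psi\|+\gamma\|\psi\|\big).$$

Hence $\|g\|^2\le6\delta^2(m+\beta+\gamma^2)/m=6\delta^2\gamma/\rho$. Now use (4). ∎

#### A.3.3 Summary

Apply Lemma 4 on $L^2_0(\mu)$ with $E=\Pi$, $T=\mathsf R$ and $M=\mathsf M$. Lemmas 6 and 8 give, in every dimension,

$$\|Q\|_{L_0^2(\mu)}\le\lambda:=1-c\rho/\gamma.\tag{Gap}$$

We decrease $c$ if necessary so that $\lambda\ge1/2$.

### A.4 From Cycles to Continuous Time

#### A.4.1 Ergodicity

Only Assumption 1 is used here. Suppose $f\in L^2(\mu)$ is invariant under every $R_j$. Then $\mathsf Rf=f$, so $f$ depends only on $x$ by Lemma 6.

It is also invariant under $K_h$ and $K_{\sqrt2h}$. These times generate a dense subgroup of $\mathbb R$, so strong continuity gives $K_tf=f$ for all $t$. Thus $p\cdot\nabla f=0$ in distributions, and $f$ is constant.

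By Lemma 2, the return map to the entrance of block $0$ is isomorphic to the map in Theorem 2, with one index for each outcome of Algorithm 1. Each $R_j$ is one of these outcomes. The return map is therefore ergodic. Up to a null set, the flow is its suspension, so the flow is ergodic. With Lemma 3, this proves (C-1).

#### A.4.2 The two-point motion

From now on Assumption 2 also holds. The time spent near a saddle depends on future bits, so the number of completed cycles is not a stopping time. We handle this dependence with a second moment bound.

Start at the entrance of block $0$ with a uniform seed. In what follows, $\mathbb E_0$ and $\mathbb P_0$ refer to the seed. Define the *progress* $\alpha(t)$ to be $k+s$ while $z$ is at height $s$ in the $k$-th branch tube visited, counting from $k=0$. While $z$ travels to that tube, set $\alpha(t)=k$.

Fix a real $f\in L^2_0(\mu_U)$ with $\|f\|=1$. As a function of the initial state $y\in Y$, write

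$$f(x(t))=f_{\alpha(t)}(y).$$

The function $f_\alpha$ depends on the seed only through the bits $b_k$ with $0\le k<\alpha$. It has mean zero and norm one in $L^2(\mu)$, because partial moves also preserve the law of $x$.

**Lemma 9.** *Let $g\in L^2(\mu)$ be a real unit vector, which may depend on $b_0,\dots,b_{\ell-1}$. If $n\ell\le\alpha<(n+1)\ell$, then*

$$\mathbb E_0\langle f_\alpha,g\rangle^2\le\lambda^{n-1}.$$

*Proof.* The claim is trivial for $n\le1$. Let $\mathsf K_i$ be the composition operator of cycle $i$. Then $f_\alpha=\mathsf K_0\cdots\mathsf K_{n-1}f'$, where $f'$ is a mean-zero unit vector that depends only on the bits of cycle $n$. Put $g'=\mathsf K_0^{-1}g$. We have

$$\langle f_\alpha,g\rangle^2=\big\langle(\mathsf K_1\otimes\mathsf K_1)\cdots(\mathsf K_{n-1}\otimes\mathsf K_{n-1})(f'\otimes f'),\ g'\otimes g'\big\rangle.$$

The map $R_j\times R_j$ is exactly the $j$-th move for the potential $U(x)+U(x')$ on $\mathbb R^{2d}$. So $\mathbb E_0[\mathsf K_i\otimes\mathsf K_i]$ is the operator $Q$ for that potential, which satisfies Assumptions 1 and 2 with the same $m$ and $\beta$. Condition on cycles $0$ and $n$, use independence of the other cycles, and apply (Gap). ∎

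Next we convert progress into time. Let $\mathfrak t$ be the measure on $[0,\infty)$ with a unit atom at each integer and with density $1/\sigma$, evaluated in the corresponding branch tube, between integers. It is deterministic, because both branches have the same speed. Since $\ell+\sum_jt_j\le C/\gamma$,

$$\mathfrak t\big([n\ell,(n+1)\ell]\big)\le C/\gamma.\tag{5}$$

The image of $dt$ under $t\mapsto\alpha(t)$ is $\Theta(\alpha)\,\mathfrak t(d\alpha)$. Here $\Theta=1$ off the integers, and $\Theta(k)$ is the time spent at progress $k$. Lemma 1 gives $\Theta(k)\le C(\tau(u_k)+\tau(v_k))$. Since $u_k$ and $v_k$ are uniform,

$$\sup_\alpha\mathbb E_0\Theta(\alpha)^4\le C.\tag{6}$$

#### A.4.3 Convergence of the law

By (1), $u_0,u_1,\dots$ is an orbit of $D$, and $v_1,v_2,\dots$ is an orbit of $D$ read backwards. By Lemma 1, (2) and (5), the first $n\ge1$ cycles take time at most

$$C_1\Big(\frac n\gamma+\max_{k<n\ell}\max\{\tau(u_k),\tau(v_{k+1})\}\Big),$$

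where $C_1$ is absolute. Given $t$, choose $n=\lfloor\gamma t/(2C_1)\rfloor$. A union bound and $n\ell\le Ct$ give

$$\mathbb P_0(\alpha(t)<n\ell)\le8n\ell\,2^{-t/(2C_1)}\le Ce^{-ct}.\tag{7}$$

We may assume that the initial divergence $\chi_0^2$ is finite. Write the initial density relative to $\mu_U$ as $1+\chi_0g$, with $\|g\|=1$.

Under $\nu_0$, the seed is uniform, and the height in the waiting tube is independent and uniform on $[0,1]$. Starting at height $s$ advances the trajectory by time $s$. Since $f_\alpha$ has mean zero,

$$\mathbb Ef(x(t))=\chi_0\,\mathbb E_0\int_t^{t+1}\langle f_{\alpha(t')},g\rangle\,dt'.$$

The inner products are at most $1$ in absolute value, and $\alpha$ is nondecreasing. Jensen's inequality gives

$$\big(\mathbb Ef(x(t))\big)^2\le\chi_0^2\Big(\mathbb P_0(\alpha(t)<n\ell)+\int_{[n\ell,\infty)}\mathbb E_0\big[\Theta(\alpha)\,|\langle f_\alpha,g\rangle|\big]\,\mathfrak t(d\alpha)\Big).$$

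By Cauchy–Schwarz, Lemma 9, (5) and (6), the integral is at most

$$\frac C\gamma\sum_{k\ge n}\lambda^{(k-1)/2}\le\frac{C\lambda^{n/2}}{\gamma(1-\lambda)}\le\frac C\rho e^{-c\rho t}.$$

Since $\rho\le1$, the term (7) obeys the same bound. The supremum of $(\mathbb Ef(x(t)))^2$ over mean-zero unit vectors $f$ is $\chi^2(\operatorname{Law}x(t)\,\|\,\mu_U)$. This proves (C-2).

#### A.4.4 Time averages

Let $T$ be the duration of the first cycle. Then $T\ge\sum_jt_j\ge1/\gamma$, and $\alpha(t')\le\ell$ for $t'\le T$. The invariant measure is the normalized suspension measure. So the stationary autocorrelation of $f$ is

$$\Gamma(t)=\frac1{\mathbb E_0T}\,\mathbb E_0\int_0^T\langle f_{\alpha(t')},f_{\alpha(t'+t)}\rangle\,dt'.$$

Consequently,

$$\int_0^\infty|\Gamma|\le\gamma\int_{[0,\ell]}\int_{[0,\infty)}\mathbb E_0\big[\Theta(\alpha')\Theta(\alpha)\,|\langle f_{\alpha'},f_\alpha\rangle|\big]\,\mathfrak t(d\alpha)\,\mathfrak t(d\alpha').$$

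For $\alpha'\le\ell$, the function $f_{\alpha'}$ depends only on the first cycle, so Lemma 9 applies with $g=f_{\alpha'}$. Hölder's inequality with exponents $(4,4,2)$, together with (5) and (6), gives

$$\int_0^\infty|\Gamma|\le\frac C\gamma\sum_{k\ge0}\lambda^{(k-1)/2}\le\frac C\rho.$$

The variance of the average over $[0,t]$ is at most $\frac2t\int_0^\infty|\Gamma|$. This proves (C-3).

### A.5 Summary

Lemma 3 provides the vector field, its uniform bounds and its invariant measure. Sections A.4.1, A.4.3 and A.4.4 establish (C-1), (C-2) and (C-3). This completes the proof of Theorem 3. ∎
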